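# Subjects or Observations? The Sharp Selection Threshold for Linear Marginal Models with Independent Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection for generalized estimating equations (GEE) has two competing sample sizes, the $n$ subjects and the $N=nJ$ observations (Dziak and Li, 2006). We determine the role of each by finding the smallest coefficient size at which the true model can be identified with error probability $\delta$. The within-subject dependence is unknown and may vary with the covariates.

The setting is a linear marginal model with a standardized response, light tails, and $d$ independent, identically distributed, symmetric predictors, each arbitrarily correlated over time. We let $\delta\to0$, under growth conditions on the cluster size, the sparsity and $\log(d/\delta)$. The threshold, including its leading constant, is determined by expected nuclear norms of blocks of one subject's design matrix. For predictors that are independent random signs at every visit, it is the larger of $\sqrt{8\log(1/\delta)/n}$ and the threshold for $N$ independent observations.

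We also construct an example in which penalized GEE needs a squared signal larger than the optimum by at least the order $\log d/\log\log d$. This holds for global minimizers with a common penalty and any of the usual working correlations.

## 1 Introduction

Dziak and Li (2006) extended SCAD and several information criteria to the GEE framework of Liang and Zeger (1986). They studied selection consistency for fixed coefficients, leaving the true covariance of each subject unspecified. One difficulty recurs throughout their report: should the sample size be $n$, $N$, or something in between? They favor $n$ in BIC and $N$ in the scaling of the penalty. Their asymptotics cannot separate the two, because the cluster sizes and the number of predictors are bounded.

We give the question an operational form. How small can the nonzero coefficients be if the true model is still to be found, whatever the dependence within subjects? Under the conditions of Section 3, the answer is

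$$
\tau_*=\max_{1\le m\le d}\frac{a_m}{\sqrt{n\nu_m}},\qquad
a_m=\sqrt{2\log\frac m\delta}+\sqrt{2\log\frac{m\wedge s}{\delta}},\qquad
\nu_m=\frac{\left(E\|\mathbf X_{1:m}\|_*\right)^2}{mJ}.\tag{1}
$$

Here $s$ bounds the number of active predictors, $\mathbf X_{1:m}$ consists of $m$ columns of one subject's design matrix, and $\|\cdot\|_*$ is the sum of the singular values.

Thus there is a sequence of effective sample sizes $n\nu_1\le\dots\le n\nu_d\le N$. Unfavorable dependence can remove most of the information about one coefficient, but it cannot always do so for many coefficients at once. Formula (1) balances this limitation against the cost of multiple testing.

Section 2 reviews earlier work. Section 3 gives the lower bound, a selector that attains it, and a comparison with penalized GEE.

## 2 Earlier Work

### 2.1 Effective Sample Sizes

Pauler (1998) assigned different sample sizes to between-subject and within-subject variables in BIC. Berger, Bayarri, and Pericchi (2014) and Delattre, Lavielle, and Poursat (2014) developed related proposals, and Fu (2003) computed an effective sample size from the working correlation. All of these start from a specified covariance model.

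The efficiency of GEE is known to depend on the within-subject correlation of the covariates (Mancl and Leroux, 1996). Young and Shah (2024) choose weights by minimizing an estimated sandwich variance for a target coefficient. Our selector also uses estimated score variances to choose weights.

### 2.2 Selection Thresholds

For independent observations, limits on support recovery were established by Wainwright (2009) and Ndaoud and Tsybakov (2020), among others. Butucea, Ndaoud, Stepanova, and Tsybakov (2018) give the sharp boundary in the normal sequence model. It is a sum of two square roots, as in $a_m$.

For clustered data, Wang, Zhou, and Qu (2012) treat penalized GEE with growing dimension and bounded cluster sizes. Belloni, Chernozhukov, Hansen, and Kozbur (2016) allow long clusters with general dependence. Their rates use the information index of the least favorable predictor, which in the worst case gives the scale $\sqrt{\log d/n}$. We show that the worst-case threshold can be smaller, and can even be free of $d$.

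Rates with one term in $n$ and another in $N$ are familiar in nonparametric regression with repeated measurements (Cai and Yuan, 2011; Li, 2026). We know of no earlier sharp selection threshold under unrestricted within-subject dependence.

We borrow two further ideas. One is the variational formula for the nuclear norm, used in multi-task learning by Argyriou, Evgeniou, and Pontil (2008). The other is that the maximum of independent normal variables with decreasing standard deviations $\sigma_m$ has order $\max_m\sigma_m\sqrt{\log(m+1)}$ (see van Handel, 2017).

## 3 Variable Selection under Arbitrary Within-Subject Dependence

The subjects $(\mathbf X_i,\mathbf y_i)$, $i=1,\dots,n$, are independent and identically distributed. The response $\mathbf y_i$ has length $J$, and the $J\times d$ matrix $\mathbf X_i$ has columns $\mathbf x_{i1},\dots,\mathbf x_{id}$. We drop $i$ for a generic subject. Write $|\cdot|$ for Euclidean length, $\|Z\|_p=(E|Z|^p)^{1/p}$, and $L=\log(d/\delta)$.

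Fix constants $K\ge1$ and $M\ge4K^2$. The quantities $J$, $d$, $s\in\{1,\dots,d\}$, $\delta$, and all distributions may depend on $n$. The regularity conditions are as follows.

**RC 3.1** *The columns $\mathbf x_1,\dots,\mathbf x_d$ are independent copies of a vector $\mathbf x$ that has the same law as $-\mathbf x$. Also $E|\mathbf x|^2=J$, and $\|\,|\mathbf x|\,\|_p\le K\sqrt{pJ}$ for all $p\ge2$.*

**RC 3.2** *$E(\mathbf y\mid\mathbf X)=\mathbf X\boldsymbol\beta$, $E|\mathbf y|^2\le J$, and $\|\,|\mathbf y|\,\|_p\le Mp\sqrt J$ for all $p\ge2$.*

**RC 3.3** *As $n\to\infty$, we have $\delta\to0$, $sL=o(n)$, and $J^2L^2\log^3n=o(n)$.*

Every centered normal vector whose covariance has trace $J$ satisfies RC 3.1 with $K=1$. RC 3.2 restricts only the mean, scale and tails of the response. In particular, it imposes no structure on $\operatorname{Cov}(\mathbf y\mid\mathbf X)$.

Let $\mathcal A=\{k:\beta_k\ne0\}$. For a given design law, let $\mathcal F(s,\tau)$ contain all conditional laws of $\mathbf y$ that satisfy RC 3.2 with $|\mathcal A|\le s$ and $|\beta_k|\ge\tau$ on $\mathcal A$. The worst-case error of a selector $\hat{\mathcal A}$ is

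$$
\operatorname{err}(\hat{\mathcal A},\tau)=\sup_{\mathcal F(s,\tau)}\Pr(\hat{\mathcal A}\ne\mathcal A).
$$

All proofs are in Section 3.6.

### 3.1 The Effective Cluster Size

For a set $B$ of $m$ predictors, put $\mathbf S_B=m^{-1}\sum_{k\in B}\mathbf x_k\mathbf x_k^T$. Then

$$
\nu_m=J^{-1}\left(E\operatorname{tr}\mathbf S_B^{1/2}\right)^2 .
$$

Under normal errors with covariance $\boldsymbol\Sigma(\mathbf X)$, one subject carries average information $E\operatorname{tr}(\boldsymbol\Sigma^{-1}\mathbf S_B)$ about the coefficients in $B$. Subject to $E\operatorname{tr}\boldsymbol\Sigma=J$, the Cauchy–Schwarz inequality shows that the infimum of this quantity is $\nu_m$, corresponding to $\boldsymbol\Sigma\propto\mathbf S_B^{1/2}$. For $m=1$, this covariance describes a random slope on one predictor.

**Lemma 3.1** *(Effective cluster size) Assume RC 3.1, and let $\boldsymbol\Gamma=E\mathbf x\mathbf x^T$ have eigenvalues $\gamma_1\ge\dots\ge\gamma_J$.*

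*(a) The sequence $\nu_m$ is nondecreasing, and*
$$
(16K^4)^{-1}\le\nu_m\le\min\{m,\ J,\ (\operatorname{tr}\boldsymbol\Gamma^{1/2})^2/J\}.
$$

*(b) If $\mathbf x$ has independent entries with variance one and fourth moment at most three, then $\nu_m\ge mJ/(m+J+1)$.*

*(c) If $\mathbf x$ is normal, then, up to absolute constants,*
$$
\nu_m\asymp\frac1J\Big[\sum_{j\le m\wedge J}\sqrt{\gamma_j}+\Big(m\sum_{j>m}\gamma_j\Big)^{1/2}\Big]^2 .
$$

**Table 1: Effective Cluster Sizes**

| Behavior of each predictor over time | $\nu_m$ |
|---|---|
| One random sign for the whole subject | $1$ |
| Independent signs or standard normals | $\asymp m\wedge J$ |
| Normal, exchangeable correlation $1-\gamma\in[0,1]$ | $\asymp1+\gamma(m\wedge J)$ |
| Normal random walk, so that $\gamma_j\asymp J/j^2$ | $\asymp\log^2(2(m\wedge J))$ |

### 3.2 Asymptotic Lower and Upper Bounds

**Theorem 3.1** *(Lower bound) Assume RC 3.1 and RC 3.3, and fix $\zeta\in(0,1)$. Then*
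$$
\delta^{-1}\inf_{\hat{\mathcal A}}\operatorname{err}\big(\hat{\mathcal A},(1-\zeta)\tau_*\big)\to\infty .
$$
*The bound is forced by conditionally normal responses with a single covariance function, even if that function is revealed to the analyst.*

To attain this bound, we let different predictors use different working covariances. Set

$$
\eta=\Big(\frac{J^2L^2\log^3n}{n}\Big)^{1/10},\qquad b=\frac{J\log^{3/2}n}{\eta^2},\qquad R=\lceil2L/\eta\rceil,\qquad n_0=\lfloor\eta n/R\rfloor .
$$

For $k\in B$, define a working covariance and a quasi-score by

$$
\mathbf V_{iB}=\big(\mathbf S_{iB}+\eta^2J^{-1}\mathbf I\big)^{1/2},\qquad z_{ik}(B)=J^{-1/2}\,\mathbf x_{ik}^T\mathbf V_{iB}^{-1}\mathbf y_i .
$$

Let $w_{ik}(B)$ be $z_{ik}(B)$ clipped to $[-b,b]$. The selector $\hat{\mathcal A}_\zeta$ has two steps.

1. **Assignment.** Start with $B=\{1,\dots,d\}$. In each of $R$ rounds, take $n_0$ unused subjects and average $w_{ik}(B)^2$ over them for every $k\in B$. Give the set $B_k=B$ to each $k$ whose average is at most $1+2\eta$. Then remove all these predictors from $B$.
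2. **Testing.** Let $\bar w_k$ be the average of $w_{ik}(B_k)$ over the remaining subjects. Select $k$ if it received a set and
$$
|\bar w_k|>(1+\zeta)\sqrt{2\log(|B_k|/\delta)/n}.
$$

The selector runs in polynomial time. It does not use $s$, $\tau$, or the design law.

**Theorem 3.2** *(Attainment) Assume RC 3.1 and RC 3.3, and fix $\zeta\in(0,1)$. Then*
$$
\delta^{-1}\operatorname{err}\big(\hat{\mathcal A}_\zeta,(1+2\zeta)\tau_*\big)\to0 .
$$

### 3.3 Counting Subjects and Counting Observations

**Corollary 3.1** *(Predictors independent over time) Suppose that $\delta\to0$ and that the entries of $\mathbf X$ are independent random signs, or independent standard normals with $J\to\infty$. Then*
$$
\tau_*\sim\max\left\{\sqrt{\frac{8\log(1/\delta)}{n}},\ \ \frac{\sqrt{2\log(d/\delta)}+\sqrt{2\log(s/\delta)}}{\sqrt N}\right\}.\tag{2}
$$

The number of candidates enters (2) only through the term in $N$. For random signs, that term is the threshold for $N$ independent observations, as one sees by taking clusters of size one in (1). Under RC 3.3 there are two consequences.

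- If $J\log(1/\delta)\le\frac14\log d$, arbitrary unknown dependence costs nothing to first order.
- If $J\ge\log d$, selecting among $d$ predictors is no harder, to first order, than testing one.

The theorems also cover Pauler's mixed case. Suppose that the predictors form a bounded number of known, independent groups, each satisfying RC 3.1 with its own law. The lower bound can be constructed inside any one group. The selector can be run on each group separately, since its analysis needs only that the other columns be independent of the group. The threshold is therefore the largest of the group thresholds. For $d_0\ge1$ subject-level signs and $d_1\ge1$ visit-level signs, it is asymptotic to

$$
\max\{a_{d_0}/\sqrt n,\ a_{d_1}/\sqrt N\}.
$$

### 3.4 Comparison with Penalized GEE

In the linear model, criterion (52) of Dziak and Li (2006) with a common penalty has the form

$$
\sum_{i=1}^n(\mathbf y_i-\mathbf X_i\boldsymbol\beta)^T\mathbf W(\mathbf y_i-\mathbf X_i\boldsymbol\beta)+\sum_{k=1}^dp(|\beta_k|),\qquad p\ge0,\quad p(0)=0,\tag{3}
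$$

where $\mathbf W$ is the inverse working covariance. This includes LASSO, SCAD and the $L_0$ penalty, with any scaling and any tuning parameter.

Consider the following example. Let $d\to\infty$ with $\log^6d\,\log^3n=o(n)$. Put $J=\lceil\log^2d\rceil$, $\gamma=\delta=1/\log d$, and $s=1$. Generate each subject by

$$
\mathbf x_k=\sqrt{1-\gamma}\,\xi_k\mathbf 1+\sqrt\gamma\,\mathbf g_k,\qquad
\mathbf y=\tau\mathbf x_1+\tfrac12e\,\mathbf 1+\tfrac12e'\mathbf g_2,\tag{4}
$$

where $\xi_k$, $e$, $e'$ and the entries of the $\mathbf g_k$ are independent standard normals. The error consists of a random intercept and a random slope on the time-varying part of one inactive predictor. Its marginal correlation is exchangeable.

**Theorem 3.3** *(Suboptimality of penalized GEE) In example (4), suppose that $\tau>0$ and $n\tau^2=o(\log d)$.*

*(a) RC 3.1–3.3 hold for large $n$, and $n\tau_*^2\asymp\log\log d$. Hence $\Pr(\hat{\mathcal A}_\zeta=\{1\})\to1$ whenever $n\tau^2\ge C\log\log d$, for an absolute constant $C$.*

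*(b) Let $\mathcal W$ be a nonrandom linear space of symmetric $J\times J$ matrices, of bounded dimension. With probability tending to one, there is no positive definite $\mathbf W\in\mathcal W$ and no penalty $p$ for which a global minimizer of (3) has support $\{1\}$.*

The inverses of all independence, exchangeable and equally spaced AR(1) working covariances lie in one space of dimension at most four (Qu, Lindsay, and Li, 2000). Part (b) therefore applies however the structure, its correlation parameter and the penalty are chosen from the data. It does not address nonglobal solutions or penalties that differ among coefficients.

### 3.5 Summary

Under RC 3.1–3.3, selection consistency that is uniform over the unknown dependence extends from fixed coefficients down to coefficients of size $\tau_*$, at error level $\delta$, and no further. The relevant sample sizes depend on how the predictors vary within subjects. Penalized GEE in the form (3) can miss this limit by an unbounded factor.

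We have not treated correlation between different predictors, nonlinear links, or clusters longer than RC 3.3 allows. The selector is tuned for the asymptotic argument, and we make no claim about its small-sample performance.

### 3.6 Proofs

#### Proof of Lemma 3.1

(a) The map $\mathbf S\mapsto\operatorname{tr}\mathbf S^{1/2}$ is concave, and an average of $m+1$ matrices is the mean of its leave-one-out averages. Jensen's inequality gives monotonicity and the bound involving $\boldsymbol\Gamma$. The bound $\nu_m\le m\wedge J$ follows from $(\operatorname{tr}\mathbf S^{1/2})^2\le\operatorname{rank}(\mathbf S)\operatorname{tr}\mathbf S$. By Hölder's inequality,

$$
J=E\operatorname{tr}\mathbf S_B\le(E\operatorname{tr}\mathbf S_B^{1/2})^{2/3}(E\operatorname{tr}\mathbf S_B^2)^{1/3},\qquad\text{so}\qquad\nu_m\ge J^2/E\operatorname{tr}\mathbf S_B^2 .\tag{5}
$$

For $m=1$, the denominator is $E|\mathbf x|^4\le16K^4J^2$.

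(b) Here $E\operatorname{tr}\mathbf S_B^2=\{E|\mathbf x|^4+(m-1)J\}/m\le J(m+J+1)/m$. Apply (5).

Before proving (c), we record a moment bound that holds under RC 3.1. Let $F$ be the norm of a sum of $m$ independent vectors in a normed space, where the $k$th vector has norm $|\mathbf x_k|$. The Doob martingale differences of $F$ satisfy $|D_k|\le|\mathbf x_k|+E|\mathbf x_k|$. Rio (2009) shows that $\|\sum D_k\|_p^2\le(p-1)\sum\|D_k\|_p^2$ for martingale differences and $p\ge2$. Hence

$$
\|F\|_p\le EF+2Kp\sqrt{mJ}.\tag{6}
$$

For $F=\|\mathbf X_{1:m}\|_*$, part (a) gives $EF\ge\sqrt{mJ}/(4K^2)$, so

$$
\|F\|_p\le9K^3p\,EF.\tag{7}
$$

(c) After rotation, $\mathbf X_{1:m}=\mathbf D\mathbf G$, where $\mathbf D=\operatorname{diag}(\sqrt{\gamma_j})$ and $\mathbf G$ is a standard normal matrix. Call the two terms in brackets $u$ and $v$. Bound the first $m\wedge J$ rows one at a time, and the remaining block by $\sqrt m$ times its Frobenius norm. This gives $EF\le\sqrt m(u+v)$.

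Conversely, let $\boldsymbol\Lambda$ be diagonal with entries in $[0,1]$ and $\operatorname{tr}\boldsymbol\Lambda^2\le m$. Gordon's (1985) inequality gives

$$
E\|\boldsymbol\Lambda\mathbf G\|_{\rm op}\le\|\boldsymbol\Lambda\|_F+\sqrt m\|\boldsymbol\Lambda\|_{\rm op}\le2\sqrt m,
$$

and this operator norm has variance at most one. By duality, Cauchy–Schwarz, and (7) with $K=1$,

$$
m\operatorname{tr}(\mathbf D\boldsymbol\Lambda)\le E\big(F\,\|\boldsymbol\Lambda\mathbf G\|_{\rm op}\big)\le54\sqrt m\,EF .
$$

The projection onto the first $m\wedge J$ coordinates gives $\operatorname{tr}(\mathbf D\boldsymbol\Lambda)=u$. If $v>u$, then $v>m\sqrt{\gamma_{m+1}}$. In that case $\Lambda_{jj}=1\{j>m\}\,m\sqrt{\gamma_j}/v$ is admissible and gives $\operatorname{tr}(\mathbf D\boldsymbol\Lambda)=v$. ∎

#### Proof of Theorem 3.1

Let $m$ attain the maximum in (1). Put $B=\{1,\dots,m\}$, $\mathbf S=\mathbf S_B$, and $\tau=(1-\zeta)\tau_*$. Since $a_m^2\le8L$, Lemma 3.1(a) and RC 3.3 give $s\tau^2\to0$. Throughout, $n$ is large.

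*Step 1: the least favorable laws.* Put $\sigma^2=1-s\tau^2$. For $T\subseteq B$ with $|T|\le s$, define $P_T$ by

$$
\mathbf y=\tau\sum_{k\in T}\mathbf x_k+\boldsymbol\epsilon,\qquad
\boldsymbol\epsilon\mid\mathbf X\sim\mathrm N(\mathbf 0,\boldsymbol\Sigma),\qquad
\boldsymbol\Sigma=\sigma^2\sqrt{J/\nu_m}\;\mathbf S^{1/2}.
$$

Then $E\operatorname{tr}\boldsymbol\Sigma=\sigma^2J$, so $E|\mathbf y|^2\le J$. Also $E(|\boldsymbol\epsilon|^p\mid\mathbf X)\le(p\operatorname{tr}\boldsymbol\Sigma)^{p/2}$, and (7) yields $\|\,|\boldsymbol\epsilon|\,\|_p\le3K^{3/2}p\sqrt J$. By (6), the length of the mean has $L_p$ norm at most $\tau\sqrt{sJ}(1+2Kp)$. Since $\tau\sqrt s\to0$ and $M\ge4K^2$, we have $P_T\in\mathcal F(s,\tau)$.

Given $\mathbf X$, all these laws are nondegenerate normal laws on the range of $\mathbf S$. Using $+$ for the pseudoinverse, define

$$
U_k=\sum_i\mathbf x_{ik}^T\boldsymbol\Sigma_i^+\boldsymbol\epsilon_i,\qquad
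g_{ikl}=\frac{\mathbf x_{ik}^T(\mathbf S_i^{1/2})^+\mathbf x_{il}}{\sqrt{J\nu_m}},\qquad
H_{kl}=\frac{\nu_m}{\sigma^2}\sum_ig_{ikl}.
$$

Given the design, $(U_k)_{k\in B}$ is $\mathrm N(\mathbf 0,\mathbf H)$. Under $P_T$, for $k\in T$, the log likelihood ratio of $T\setminus\{k\}$ to $T$ is

$$
-\tau U_k-\tau^2H_{kk}/2.\tag{8}
$$

*Step 2: the information matrix.* Averaging over $k\in B$ and using exchangeability gives $Eg_{ikk}=1$. By Cauchy–Schwarz,

$$
\frac1m\sum_{k\in B}\big(\mathbf x_k^T(\mathbf S^{1/2})^+\mathbf x_k\big)^2\le\frac1m\sum_{k\in B}|\mathbf x_k|^2\,\mathbf x_k^T\mathbf S^+\mathbf x_k\le J\max_k|\mathbf x_k|^2 .
$$

RC 3.1 with $p=2L$ gives $E\max_k|\mathbf x_k|^2\le6K^2JL$. Hence $Eg_{ikk}^2\le\omega$, where $\omega=96K^6JL$.

Let $\rho=\zeta/10$. Call $k$ *regular* if

$$
\Big|n^{-1}\sum_ig_{ikk}-1\Big|\le\rho\qquad\text{and}\qquad\sum_ig_{ikk}^2\le n\omega/\rho .
$$

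Each $k$ fails to be regular with probability at most $\omega/(n\rho^2)+\rho\le1/8$. For fixed $T$, at least half its members are therefore regular with probability at least $3/4$.

Now multiply the vectors $\mathbf x_{ik}$ by independent random signs. This preserves the design law, the $\mathbf S_i$, and regularity. For regular $k\ne l$, it makes $\sum_ig_{ikl}$ a sum of independent signs, whose squared weights total at most $\sum_ig_{ikk}g_{ill}\le n\omega/\rho$. By Hoeffding's inequality, the probability that some regular pair in $T$ has $\sum_ig_{ikl}>\rho n$ is at most

$$
s^2\exp\{-\rho^3n/(2\omega)\}=o(1).
$$

Thus, with probability at least $1/2$, the design has the following property: at least half the members of $T$ are regular, and their variables $Z_k=-U_k/\sqrt{H_{kk}}$ have pairwise correlations at most $2\rho$.

*Step 3: the Bayes error.* Let $r=\lceil(m\wedge s)/2\rceil$. Spread prior mass $1/2$ uniformly over the $r$-subsets of $B$, and mass $1/2$ uniformly over the $(r-1)$-subsets. Put

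$$
t_0=\sqrt{2\log\{(m-r+1)/\delta\}},\qquad t_1=\sqrt{2\log(r/\delta)} .
$$

Then $t_0\ge t_1\to\infty$ and $t_0+t_1\sim a_m$. The log prior ratio of a smaller set to a larger one is $(t_0^2-t_1^2)/2$.

Fix a true set $T$ of size $r$, and write $\tau\sqrt{H_{kk}}=c_k(t_0+t_1)$. For regular $k$,

$$
0<c_k\le(1-\zeta)\sqrt{1+\rho}\,(1+o(1))\le c,\qquad c=1-\zeta/2 .
$$

By (8), $T\setminus\{k\}$ has larger posterior probability than $T$ when

$$
Z_k>\frac{c_k(t_0+t_1)}2-\frac{t_0-t_1}{2c_k}.
$$

The right side is at most $c_kt_1$, because $1/c_k\ge c_k$. The Bayes selector therefore errs if $Z_k>ct_1$ for some regular $k\in T$.

Condition on a design with the property in Step 2. Apply Slepian's inequality to compare the $Z_k$ with $\sqrt{1-2\rho}\,\xi_k+\sqrt{2\rho}\,\xi_0$, where the $\xi$'s are independent standard normals. Restricting to $\xi_0\ge0$, the conditional error probability is at least

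$$
\tfrac12\Big[1-\exp\{-\tfrac r2\bar\Phi(c't_1)\}\Big],\qquad c'=c/\sqrt{1-2\rho}<1,
$$

where $\bar\Phi$ is the standard normal upper tail. Now $r\bar\Phi(c't_1)=C_n\delta$, with $C_n=e^{t_1^2/2}\bar\Phi(c't_1)\to\infty$. The Bayes error is thus at least $\frac18(1-e^{-C_n\delta/2})$. Its ratio to $\delta$ diverges, and it bounds the worst-case error of every selector from below. ∎

#### Proof of Theorem 3.2

By RC 3.3, $\eta\to0$, and by definition $b^2L^2/n=\eta^6$. All bounds below hold for large $n$, uniformly over $\mathcal F(s,(1+2\zeta)\tau_*)$.

*Step 1: properties of the scores.* Fix $B$ with $|B|=m$. Since $\mathbf V_B^{-1}\mathbf S_B\mathbf V_B^{-1}\preceq\mathbf I$,

$$
\frac1m\sum_{k\in B}Ew_k(B)^2\le\frac1m\sum_{k\in B}Ez_k(B)^2\le\frac{E|\mathbf y|^2}{J}\le1.\tag{9}
$$

Changing the sign of $\mathbf x_k$ preserves both the design law and $\mathbf V_B$. Hence $E(\mathbf x_k^T\mathbf V_B^{-1}\mathbf x_l)=0$ for $l\ne k$. By RC 3.2 and exchangeability,

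$$
Ez_k(B)=\theta_m\beta_k,\qquad\theta_m=J^{-1/2}E\operatorname{tr}(\mathbf V_B^{-1}\mathbf S_B).
$$

Apply $t/\sqrt{t+\lambda}\ge\sqrt t-\sqrt\lambda$ to each eigenvalue of $\mathbf S_B$, with $\lambda=\eta^2/J$. This gives

$$
\theta_m\ge\sqrt{\nu_m}-\eta\ge(1-4K^2\eta)\sqrt{\nu_m}.\tag{10}
$$

Finally, $|z_k(B)|\le|\mathbf x_k||\mathbf y|/\eta$, so $\|z_k(B)\|_p\le3KMJp^{3/2}/\eta$. Taking $p=\log n$ and using $b\le\sqrt n$, we obtain

$$
|Ew_k(B)-\theta_m\beta_k|\le b\,\big(\|z_k(B)\|_p/b\big)^p\le b\,(3KM\eta)^{\log n}\le1/n.\tag{11}
$$

*Step 2: assignment.* In each round, $B$ is independent of the subjects being used. Put $v_k=Ew_k(B)^2$. Say that the round makes a mistake on $k$ if it keeps $k$ although $v_k\le1+\eta$, or removes $k$ although $v_k>1+3\eta$. The multiplicative Chernoff bounds for $w_{ik}^2/b^2\in[0,1]$ show that each mistake has probability at most

$$
\exp\{-n_0\eta^2/(32b^2)\}\le\exp\{-L/(128\eta^2)\},
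$$

since $n_0\ge\eta^2n/(4L)$. There are at most $Rd$ opportunities for a mistake, so the probability of any mistake is $o(\delta)$.

Suppose that no mistake occurs. By (9), each round keeps at most a fraction $1/(1+\eta)$ of $B$. Since $d(1+\eta)^{-R}\le de^{-L}<1$, every predictor receives a set $B_k$. Moreover, $Ew_k(B_k)^2\le1+3\eta$ for every $k$.

Write $m_k=|B_k|$. The sets $B_k$ are nested and $k\in B_k$, so at most $m$ predictors have $m_k\le m$. Therefore

$$
\sum_{k=1}^dm_k^{-1-\zeta}\le\sum_{j\ge1}j^{-1-\zeta}\le1+1/\zeta.\tag{12}
$$

*Step 3: testing.* Condition on an assignment without mistakes. At least $(1-\eta)n$ unused subjects remain, and $b\sqrt{L/n}\to0$. Bernstein's inequality and (11) give, uniformly for $\log(1/\delta)\le\ell\le L$,

$$
\Pr\Big\{|\bar w_k-\theta_{m_k}\beta_k|\ge(1+\zeta)\sqrt{2\ell/n}\Big\}\le2e^{-(1-o(1))(1+\zeta)^2\ell}\le2e^{-(1+\zeta)\ell}.\tag{13}
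$$

An inactive predictor is therefore selected with probability at most $2(\delta/m_k)^{1+\zeta}$.

For an active predictor, (1) and (10) give $\theta_{m_k}|\beta_k|\ge(1+\zeta)a_{m_k}/\sqrt n$. It can be missed only if the deviation in (13) occurs with $\ell=\log\{(m_k\wedge s)/\delta\}$. This has probability at most $2\delta^{1+\zeta}(m_k^{-1-\zeta}+s^{-1-\zeta})$.

By (12) and $|\mathcal A|\le s$, these probabilities sum to at most $2\delta^{1+\zeta}(2+1/\zeta)=o(\delta)$. ∎

#### Proof of Corollary 3.1

Since $\nu_1\le1$ and $\nu_d\le J$, $\tau_*$ is at least the right side of (2).

For the converse, note that $\nu_1=1$ for signs, while $\nu_1\to1$ for normals by Lemma 3.1(b). If $m\le\log(1/\delta)$, then $a_m^2/\nu_m\le(1+o(1))a_1^2$. If $m>\log(1/\delta)$, Lemma 3.1(b) gives $1/\nu_m\le1/J+2/m$, and so

$$
\frac{a_m^2}{\nu_m}\le\frac{a_d^2}J+\frac{16\log(m/\delta)}m\le\frac{a_d^2}J+32 .
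$$

The constant is negligible because $a_1^2=8\log(1/\delta)\to\infty$. ∎

#### Proof of Theorem 3.3

(a) The predictors are normal with covariance $\boldsymbol\Gamma=(1-\gamma)\mathbf 1\mathbf 1^T+\gamma\mathbf I$, so RC 3.1 holds. Since $\tau\to0$, we have $E|\mathbf y|^2=J(\tau^2+\frac12)\le J$ and $\|\,|\mathbf y|\,\|_p\le2p\sqrt J$. RC 3.3 follows from the assumed growth of $d$.

By Lemma 3.1(c), $\nu_m\asymp1+\gamma(m\wedge J)$. For $m\le J$, we have $a_m^2=O(\log\log d)$. For $m>J$, we have $a_m^2=O(\log d)$ and $\nu_m\asymp\log d$. Finally, $a_1^2=8\log\log d$. Thus $n\tau_*^2\asymp\log\log d$, and Theorem 3.2 applies.

(b) Define

$$
q_k(\mathbf W)=\sum_i\mathbf x_{ik}^T\mathbf W\mathbf y_i,\qquad h_k(\mathbf W)=\sum_i\mathbf x_{ik}^T\mathbf W\mathbf x_{ik},\qquad Q(\mathbf W)=\max_{k\ge2}|q_k(\mathbf W)|.
$$

*A necessary condition for correct selection.* The singular values of an $n\times J$ standard normal matrix lie within $\sqrt J+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, with probability tending to one,

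$$
\tfrac12\boldsymbol\Gamma\preceq n^{-1}\sum_i\mathbf x_{ik}\mathbf x_{ik}^T\preceq\tfrac32\boldsymbol\Gamma\quad\text{for all }k .
$$

On this event, $h_k\le3h_1$ for every positive definite $\mathbf W$.

Suppose that a global minimizer of (3) has the single nonzero coefficient $\hat\beta_1=t$. Comparison with the zero vector gives $|t|\le2|q_1|/h_1$. Moving this coefficient to position $k$, with the better sign, leaves the penalty unchanged. This comparison gives $|q_k|\le|q_1|+|t|(h_k-h_1)/2$. Consequently,

$$
Q(\mathbf W)\le3|q_1(\mathbf W)|.\tag{14}
$$

We show that (14) fails for every positive definite $\mathbf W\in\mathcal W$.

Let $\boldsymbol\Omega=\frac14(\mathbf 1\mathbf 1^T+\mathbf I)$ be the marginal error covariance. Give $\mathcal W$ the Euclidean norm

$$
\|\mathbf W\|_\circ^2=n\operatorname{tr}(\mathbf W\boldsymbol\Gamma\mathbf W\boldsymbol\Omega).
$$

All $O_p$ bounds below are uniform in $\mathbf W$. We use the following fact twice: a random linear functional on $\mathcal W$ with second moment $O(\|\mathbf W\|_\circ^2)$ is uniformly $O_p(\|\mathbf W\|_\circ)$. To see this, expand in an orthonormal basis and use the bounded dimension of $\mathcal W$.

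*Predictors $3,\dots,d$.* We have $E\mathbf y\mathbf y^T\succeq\boldsymbol\Omega$ and $E|\boldsymbol\Omega^{-1/2}\mathbf y|^4=O(J^2)=o(n)$. Chebyshev's inequality in Frobenius norm gives $n^{-1}\sum_i\mathbf y_i\mathbf y_i^T\succeq\frac12\boldsymbol\Omega$ with probability tending to one. Given such responses, $q_3,\dots,q_d$ are independent, identically distributed, centered normal functionals with variance at least $\frac12\|\mathbf W\|_\circ^2$.

Standardize them to standard normal vectors, and cover the unit sphere by a bounded number of caps of angular radius $\pi/6$. Since $d\,\bar\Phi(\sqrt{\log d})\to\infty$, with probability tending to one each cap contains the direction of a vector of length at least $\sqrt{\log d}$. Every unit vector then has inner product at least $\frac12\sqrt{\log d}$ with one of these vectors. Therefore

$$
\|\mathbf W\|_\circ=O_p\big(Q/\sqrt{\log d}\big).\tag{15}
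$$

*Predictor 2.* For one subject,

$$
\begin{aligned}
\mathbf x_2^T\mathbf W\mathbf y-\tfrac12\sqrt\gamma\,e'\operatorname{tr}\mathbf W
={}&\mathbf x_2^T\mathbf W(\tau\mathbf x_1+\tfrac12e\mathbf 1)+\tfrac12\sqrt{1-\gamma}\,e'\xi_2\mathbf 1^T\mathbf W\mathbf g_2\\
&+\tfrac12\sqrt\gamma\,e'(\mathbf g_2^T\mathbf W\mathbf g_2-\operatorname{tr}\mathbf W).
\end{aligned}
$$

Each term on the right is centered and has second moment at most $2\operatorname{tr}(\mathbf W\boldsymbol\Gamma\mathbf W\boldsymbol\Omega)$. Thus

$$
q_2=\tfrac12\sqrt\gamma\,\operatorname{tr}\mathbf W\sum_ie_i'+O_p(\|\mathbf W\|_\circ).
$$

Since $n^{-1/2}\sum_ie_i'$ is standard normal, its reciprocal is $O_p(1)$. Together with (15), this gives

$$
\sqrt{n\gamma}\,\operatorname{tr}\mathbf W=O_p(Q).\tag{16}
$$

*Predictor 1.* The error is independent of $\mathbf x_1$, so $q_1=\tau h_1+O_p(\|\mathbf W\|_\circ)$. For positive definite $\mathbf W$ and $\gamma\le1/2$,

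$$
h_1\le\tfrac32n\,(\mathbf 1^T\mathbf W\mathbf 1+\gamma\operatorname{tr}\mathbf W),\qquad \sqrt n\,\mathbf 1^T\mathbf W\mathbf 1\le\sqrt8\,\|\mathbf W\|_\circ .
$$

Substituting (15), (16) and $\gamma=1/\log d$, we find

$$
|q_1|=O_p\Big(\frac{1+\sqrt n\,\tau}{\sqrt{\log d}}\Big)\,Q=o_p(Q).
$$

With probability tending to one, (14) therefore fails for all positive definite $\mathbf W\in\mathcal W$ simultaneously. ∎
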